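# A Cut Adaptation Strategy with Near-Optimal Evaluation Complexity for Noisy Convex Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei and Yousefi proved that their evolution strategy `DAES`, given function values with errors at most $\omega$, reaches a gradient norm $\varepsilon$ of order $\sqrt{nL\omega}$. It needs $\mathcal O(\varepsilon^{-1})$ evaluations for convex objectives, and $\mathcal O(\log\varepsilon^{-1})$ evaluations, times a power of the condition number, for strongly convex ones. We replace both bounds by $\mathcal O(n^2\log(LD/\varepsilon))$, where $D$ bounds the distance to a minimizer. The new bound holds with high probability for every $\varepsilon\gtrsim n^{1/4}\sqrt{L\omega}$, and it equals the cost of the center-of-gravity method with exact function values. It is attained by a cut adaptation strategy (`CAS`), whose mutation matrix follows a shrinking convex set. We also prove that, at high accuracy, every randomized method needs $\Omega(n^2\log(LD/\varepsilon)/\log n)$ evaluations, even for smooth strongly convex functions without noise. The complexity of the convex case is thus determined, as $\omega\to0$, up to one factor $\log n$.

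## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$
for a function with $L$-Lipschitz gradient $g:=\nabla f$. The only information on $f$ comes from an oracle whose values $\tilde f(x)$ differ from $f(x)$ by at most $\omega$. The errors need not be random, so repeating an evaluation does not help. A method for this noisy derivative-free optimization (DFO) problem is judged by the smallest $\varepsilon$ for which it guarantees $\|g(x)\|\le\varepsilon$, and by the number $N_f$ of evaluations it uses. Throughout, $D$ bounds the distance from the starting point to a minimizer.

Kimiaei and Yousefi [1] analyze `DAES`, an evolution strategy whose transformation matrix is the identity. Their main result [1, Theorem 7] reaches an accuracy $\varepsilon$ of order $\sqrt{nL\omega}$ with high probability. It uses $\mathcal O(\varepsilon^{-2})$, $\mathcal O(\varepsilon^{-1})$ and $\mathcal O(\log\varepsilon^{-1})$ evaluations for nonconvex, convex and $\mu_c$-strongly convex functions, respectively. The factor hidden in the last bound is at least of order $n\kappa$, where $\kappa:=L/\mu_c$. For nonconvex functions, the exponent $2$ is now known to be optimal in terms of the initial gap for $n\ge6$, and the exponent on a cube has been determined [2, 3]. We treat the two convex cases, where even accelerated bounds remain polynomial in $1/\varepsilon$ or $\kappa$.

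Cutting-plane methods avoid this dependence [4]. Protasov [5] and Lee, Sidford and Vempala [6] need $n^2$ evaluations up to logarithms, but they assume exact values, or errors polynomially small relative to the requested accuracy. Cuts made from ordinary finite differences (see, e.g., [7]) tolerate more noise. However, they give an objective gap of order $D\sqrt{nL\omega}$, which guarantees only a gradient of order $\omega^{1/4}$.

Simulated annealing reaches the objective gap $\mathcal O(n\omega)$, and hence the accuracy of `DAES`, with $n^{4.5}$ evaluations up to logarithms [8]. This is the best count we know at that accuracy without a polynomial dependence on $1/\varepsilon$ or $\kappa$. The largest admissible noise is studied in [9, 10].

Lower bounds of order about $n^2$ for exact values were obtained recently, in [11] for randomized methods on nonsmooth functions and in [12] for classes that include smooth functions. The classical first-order bound is $n\log\varepsilon^{-1}$ [4]. To our knowledge, no bound for smooth functions multiplies a nearly quadratic factor by $\log\varepsilon^{-1}$.

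### 1.1 Our Contribution

We improve the convex and strongly convex parts of [1, Theorem 7] and show that little further improvement is possible at high accuracy.

- **Upper bound (Theorem 1).** `CAS` reaches every accuracy $\varepsilon\gtrsim n^{1/4}\sqrt{L\omega}$ with $\mathcal O(n^2\log(LD/\varepsilon))$ evaluations. Compared with [1], the factors $\varepsilon^{-1}$ and $\kappa$ disappear. Compared with [8], the exponent of $n$ drops from $4.5$ to $2$, at a smaller gradient norm.
- **Lower bound (Theorem 2).** Once $LD/\varepsilon$ exceeds a threshold depending on $n$, every randomized method needs $\Omega(n^2\log(LD/\varepsilon)/\log n)$ evaluations.

Several ingredients are borrowed. Differencing a convex function at a random point is the idea of [6], and centroid cuts with slack are as in [13]. The spherical estimator is from [16, 17]. Its bias $\sqrt n\,\omega/r$ at radius $r$ was exploited in [9], and balancing this bias against $Lr$ gives the scale $n^{1/4}\sqrt{L\omega}$. Growing regularization is a known way to make gradients small [18]. In the lower bound, nesting goes back to [4], and we do not claim maxima of random linear forms as a new hard family; compare [11].

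The new steps are cuts that certify themselves under noise, a proximal sequence whose errors are summable, a small-ball estimate for the hidden minimizer, and a perturbation that keeps every algorithm away from the regions where the hard function is smoothed.

### 1.2 Notation and Organization

We write $[n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, and $e_i$ for the coordinate vectors. The letters $C$, $c_0$ and $c_1$ denote positive absolute constants, and $C$ may change from line to line. We assume $n\ge2$.

Section 2 describes `CAS`. Section 3 proves the upper and lower bounds, and Section 4 concludes. Appendix A proves three lemmas used for the lower bound.

## 2 `CAS`: A New DFO Method

The inputs are $x^0$, $L$, $D$, an accuracy $\varepsilon$ and a confidence parameter $\gamma_0\in(0,1/2)$. With $\Gamma:=5000^2$, we require
$$\Gamma n^{1/4}\sqrt{L\omega}\le\varepsilon\le LD/2. \tag{2}$$
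No attempt is made to optimize constants.

***Scaling.*** Put $\nu:=\varepsilon/\Gamma$ and replace $f$ by $x\mapsto(L/\nu^2)f(\nu x/L)$. Then $D$ becomes $\Gamma LD/\varepsilon$, and
$$L=1,\qquad \omega\le\bar\omega:=n^{-1/2},\qquad D\ge2 .$$
The aim becomes $\|g(x)\|\le\Gamma$. We work in these units until the statement of Theorem 1.

***Matrix adaptation.*** A point $m$ and an invertible matrix $A$ are *adapted* to a convex body $K$ if $K':=A^{-1}(K-m)$ satisfies, for every unit vector $u$,
$$B(0,\tfrac12)\subset K'\subset B(0,2n),\qquad \operatorname{vol}\{y\in K':u^Ty\le\tfrac1{10}\}\le\tfrac34\operatorname{vol}K'. \tag{3}$$
The centroid and the square root of the covariance matrix of $K$ are adapted. Indeed, for this pair $B(0,1)\subset K'\subset B(0,n+1)$ [14]. Moreover, each half-space through the origin contains a fraction at least $1/e$ of $K'$, and each one-dimensional marginal has density at most $1$ [15]. Finally, $1-1/e+1/10<3/4$.

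We use this exact pair and count evaluations only. Since (3) has slack, the pair can also be estimated by a random walk in $K$, as in [13], which needs no function values.

***Selection.*** Suppose we have an incumbent $c$, finitely many candidates, and a known penalty $\varphi\ge0$ with $\varphi(c)=0$. Let $y$ be the candidate with the least value of $\tilde f+\varphi$. Return $c^+:=y$ if $\tilde f(y)\le\tilde f(c)-2$, and $c^+:=c$ otherwise. Since $\omega\le1$,
$$f(c^+)\le f(c),\qquad (f+\varphi)(c^+)\le 6+\min_{\text{candidates}}(f+\varphi). \tag{4}$$
Here choosing $y$ loses at most $2$, and rejecting it loses at most $4$.

### 2.1 Localization Phase

This phase reduces the objective gap to a level that depends only logarithmically on $D$. Define
$$\rho:=\frac1{20\sqrt n},\qquad \Psi:=\operatorname{arsinh}(12D^2),\qquad h:=\frac1{32000\,n^{5/2}\Psi},\qquad \Delta:=\frac{2400n^2}{h}+6 .$$

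**Algorithm 1 (Localization).** Start with $K:=B(x^0,2D)$ and repeat steps 1–3 exactly $T_0:=\lceil16n\log(2D)+8\log(2/\gamma_0)\rceil$ times.

1. *Adaptation.* Let $(m,A)$ be adapted to $K$. Write $F(y):=f(m+Ay)$, with noisy values $\tilde F$.
2. *Mutation.* Draw $y$ uniformly from $[-\rho,\rho]^n$ and call $m+Ay$ the *parent*. For $i\in[n]$, compute
$$d_i^\pm:=\pm\frac{\tilde F(y\pm he_i)-\tilde F(y)}h,\qquad d_i:=\frac{d_i^++d_i^-}2,\qquad w_i:=\frac{d_i^+-d_i^-}2+\frac{2\bar\omega}h .$$
3. *Cut.* If $\|w\|<\|d\|/(60n)$, replace $K$ by $\{m+Ay'\in K:\ d^Ty'\le\|d\|/10\}$.

Return the point $c^0$ selected from the incumbent $x^0$ and all parents, with $\varphi=0$.

### 2.2 Refinement Phase

This phase turns a moderate gap into a small gradient. Given $x$, a radius $r\ge1$ and a population size $\lambda$, first compute the forward-difference gradient $g_0$ at $x$ with step $n^{-1/4}$. Then draw independent uniform unit vectors $u_1,\dots,u_\lambda$ and recombine the symmetric pairs into
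$$\hat g(x):=g_0+\frac n\lambda\sum_{j=1}^\lambda\left(\frac{\tilde f(x+ru_j)-\tilde f(x-ru_j)}{2r}-g_0^Tu_j\right)u_j. \tag{5}$$
This costs $n+1+2\lambda$ evaluations.

**Algorithm 2 (Proximal step).** The inputs are a center $c$, a parameter $\tau\ge1$ and a failure probability $\pi$. With $c_1$ from Lemma 3, set
$$r:=\tau^{1/50},\qquad R:=\Gamma\tau,\qquad T:=\lceil4n\log(4R)\rceil,\qquad \lambda:=\lceil c_1^{-1}\sqrt n\,r^4\log(6T/\pi)\rceil .$$
Start with $K:=B(c,2R)$, and for $t\in[T]$ do the following.

1. Let $m_t$ be the center of a pair adapted to $K$, and compute $s_t:=\hat g(m_t)+(m_t-c)/\tau$.
2. Replace $K$ by $\{x\in K:s_t^T(x-m_t)\le0\}$. If $s_t=0$, use any half-space whose boundary contains $m_t$.

Return the point $c^+$ selected from the incumbent $c$ and $m_1,\dots,m_T$, with $\varphi(x)=\|x-c\|^2/(2\tau)$.

### 2.3 The `CAS` Algorithm

**Algorithm 3 (`CAS`).**

1. Obtain $c^0$ from Algorithm 1. Set $\tau_0:=\min\{3D,2\Delta\}$ and $j:=0$.
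2. While $\tau_j\ge1$, obtain $c^{j+1}$ from Algorithm 2 with inputs $c^j$, $\tau_j$ and $\pi_j:=\gamma_0/(4\tau_j)$. Set $\tau_{j+1}:=\frac12\tau_j^{199/200}$ and increase $j$.
3. Return $c^j$.

## 3 Analytical Study of `CAS`

### 3.1 Assumptions

The function $f$ is convex, and we keep the three assumptions of [1].

- $\mathbf{(A_S)}$ The level set $\mathcal L(x^0):=\{x:f(x)\le f(x^0)\}$ is compact. We fix a minimizer $\underline x$, put $\underline f:=f(\underline x)$, and let $D\ge\|x^0-\underline x\|$.
- $\mathbf{(A_L)}$ The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.
- $\mathbf{(A_N)}$ Every evaluation has error at most $\omega$. The error may depend on the query and on the whole past.

The analysis in [1] also requires the minimal step size to be of order $\sqrt{\omega/L}$. Our knowledge of $L$, together with (2), plays the same role. The bound $D$ is an additional input, and it enters only through a logarithm.

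### 3.2 Complexity of the Localization Phase

Convexity makes the test in Algorithm 1 a certificate (Lemma 1), and monotonicity of the partial derivatives makes it succeed often (Lemma 2). A volume count then bounds the gap (Proposition 1).

**Lemma 1 (Certified cuts).** *In every iteration, $\|d-\nabla F(y)\|\le\|w\|$. A cut multiplies the volume of $K$ by at most $3/4$. It keeps every point of $K$ at which $f$ does not exceed its value at the parent.*

*Proof.* By convexity and $\mathbf{(A_N)}$, the derivative $\partial_iF(y)$ lies in $[d_i^--2\bar\omega/h,\ d_i^++2\bar\omega/h]$. This interval has midpoint $d_i$ and half-length $w_i$, which proves the first claim. The second follows from (3).

Let $m+Ay'\in K$ with $F(y')\le F(y)$. Then $\nabla F(y)^T(y'-y)\le0$, $\|y\|\le1/20$ and $\|y'-y\|\le3n$. Hence
$$d^Ty'\le d^Ty+3n\|w\|\le\|d\|/20+\|d\|/20 .\qquad\square$$

**Lemma 2 (Frequency of cuts).** *In every iteration there is an event, of probability at least $1/2$ given the past, on which $\|\nabla F(y)\|\ge800n/h$ implies that a cut is made.*

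*Proof.* By (3), $m+AB(0,\frac12)\subset B(x^0,2D)$, so $\|A\|\le4D$. Since $\|g\|\le3D$ on $B(x^0,2D)$, we have $\|\nabla F\|\le12D^2$ on $B(0,\frac12)$. Put
$$s_i^\pm:=\partial_iF(y\pm he_i),\qquad X_i:=\operatorname{arsinh}s_i^+-\operatorname{arsinh}s_i^-\ge0,\qquad X:=\sum_iX_i .$$
Fix all coordinates except $y_i$. The function $\psi:=\operatorname{arsinh}\partial_iF$ of this coordinate is bounded by $\Psi$ in absolute value. Therefore
$$\int_{-\rho}^{\rho}\big(\psi(t+h)-\psi(t-h)\big)\,dt=\int_{\rho-h}^{\rho+h}\psi-\int_{-\rho-h}^{-\rho+h}\psi\le4h\Psi .$$
Thus $\mathbb EX\le2nh\Psi/\rho=1/(800n)$, and the event $X\le1/(400n)$ has probability at least $1/2$.

Suppose that this event occurs. We have $s_i^-\le\partial_iF(y)\le s_i^+$, and $\log\cosh$ is $1$-Lipschitz. The mean value theorem for $\sinh$ therefore gives
$$s_i^+-s_i^-\le X_ie^{X_i}\sqrt{1+\partial_iF(y)^2}\le2X_i\big(1+\|\nabla F(y)\|\big).$$
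The exact difference quotients lie in $[s_i^-,s_i^+]$, so $0\le w_i\le\frac12(s_i^+-s_i^-)+4\bar\omega/h$. If $\|\nabla F(y)\|\ge800n/h$, then
$$\|w\|\le X\big(1+\|\nabla F(y)\|\big)+\frac4h\le\frac{\|\nabla F(y)\|}{100n}.$$
Lemma 1 gives $\|d\|\ge0.99\|\nabla F(y)\|$, so the test is passed. $\square$

**Proposition 1 (Gap after localization).** *With probability at least $1-\gamma_0/2$,*
$$f(c^0)-\underline f\le\Delta\le Cn^{9/2}\log D .$$

*Proof.* By the Azuma–Hoeffding inequality, the events of Lemma 2 occur in at least $T_0/4$ iterations, except with probability $e^{-T_0/8}\le\gamma_0/2$. Assume that they do, and suppose that every parent has a gap larger than $2400n^2/h$.

On $B(\underline x,1)$ the gap is at most $1/2$, so this ball stays in $K$ by Lemma 1. Convexity and (3) then give $F(y)-\underline f\le3n\|\nabla F(y)\|$. Hence $\|\nabla F(y)\|>800n/h$ in every iteration, and at least $T_0/4\ge4n\log(2D)$ cuts are made.

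Since $\log(4/3)>1/4$, the final volume is less than $(2D)^{-n}\operatorname{vol}B(x^0,2D)=\operatorname{vol}B(\underline x,1)$, a contradiction. So some parent has gap at most $2400n^2/h$, and (4) completes the proof. $\square$

### 3.3 Complexity of the Refinement Phase

Let $f_r(x)$ be the average of $f$ over $B(x,r)$. This function is convex, and $f\le f_r\le f+r^2/2$. A cut has to be accurate in only one direction, and the next lemma shows that this is cheap.

**Lemma 3 (Directional error).** *There is an absolute constant $c_1>0$ such that, for fixed $x$, $r\ge1$ and a fixed unit vector $v$,*
$$\mathbb P\Big(\big|v^T\big(\hat g(x)-\nabla f_r(x)\big)\big|>\frac3r\Big)\le3\exp\Big(-\frac{c_1\lambda}{\sqrt n\,r^4}\Big).$$

*Proof.* Each coordinate of $g_0-g(x)$ is at most $\frac12n^{-1/4}+2\bar\omega n^{1/4}$ in absolute value, so $\|g_0-g(x)\|\le3n^{1/4}$. Condition on $g_0$ and define
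$$\zeta(u):=\frac{f(x+ru)-f(x-ru)}{2r}-g_0^Tu .$$
For a uniform unit vector $u$, the smoothing identity [16] and $\mathbb E[nuu^T]=I$ give $\mathbb E[n\zeta(u)u]=\nabla f_r(x)-g_0$.

The function $\zeta$ is odd, and it is $(r+3n^{1/4})$-Lipschitz on the unit ball. A mean-zero $1$-Lipschitz function on the sphere has sub-Gaussian norm at most $C/\sqrt n$ [19, Chapter 5]. Hence $n\zeta(u)v^Tu$ has sub-exponential norm at most $Crn^{1/4}$. By Bernstein's inequality [19, Chapter 2], the average of $\lambda$ independent copies deviates from its mean by more than $1/r$ with probability at most $2\exp(-c_1\lambda/(\sqrt n\,r^4))$.

Whatever the evaluation errors are, they change $v^T\hat g(x)$ by at most
$$\frac{n\bar\omega}{r\lambda}\sum_j|v^Tu_j|=\frac1{r\lambda}\sum_j\sqrt n\,|v^Tu_j| .$$
The summands $\sqrt n|v^Tu_j|$ have mean at most $1$ and sub-Gaussian norm at most $C$. So this quantity exceeds $2/r$ with probability at most $e^{-c_1\lambda}$, after decreasing $c_1$ if necessary. $\square$

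**Proposition 2 (Accuracy of a proximal step).** *Let $p$ minimize $P(x):=f(x)+\|x-c\|^2/(2\tau)$, and suppose that $\|p-c\|\le\Gamma\tau$. With probability at least $1-\pi$, Algorithm 2 returns a point with*
$$\|c^+-p\|\le7\sqrt\Gamma\,\tau^{99/100}.$$

*Proof.* Let $Y$ be uniform on $B(p,1)\subset B(c,2R)$ and independent of the run. Since $P$ has a $2$-Lipschitz gradient, $P(Y)\le P(p)+1$.

Let $E$ be the event that the estimate of Lemma 3 fails at some $m_t$ in the direction of $Y-m_t$. Conditioning on $Y$ and on the past, and using the choice of $\lambda$, gives $\mathbb P(E)\le\pi/2$.

The final set $K$ has volume at most $(3/4)^T\operatorname{vol}B(c,2R)\le\frac12\operatorname{vol}B(p,1)$. So, given the run, $Y$ is removed with probability at least $1/2$. If it is removed in step $t$, then $s_t^T(Y-m_t)\ge0$ and $\|Y-m_t\|\le4R$. Outside $E$, convexity of $f_r+\|\cdot-c\|^2/(2\tau)$ then yields
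$$P(m_t)\le P(p)+1+\frac{r^2}2+\frac{12R}r. \tag{6}$$

Let $E'$ be the event that no $t$ satisfies (6). It is determined by the run, so $\frac12\mathbb P(E')\le\mathbb P(E',\ Y\text{ is removed})\le\mathbb P(E)$. Thus $\mathbb P(E')\le\pi$.

Outside $E'$, (4) and $r^3\le\tau$ give $P(c^+)-P(p)\le20\Gamma\tau/r$. Since $P$ is $1/\tau$-strongly convex, $\|c^+-p\|^2\le40\Gamma\tau^2/r$. $\square$

We now state the main result in the original units.

**Theorem 1 (Complexity bound).** *Let $f$ be convex, and let $\mathbf{(A_S)}$, $\mathbf{(A_L)}$, $\mathbf{(A_N)}$ and (2) hold. Then `CAS` uses*
$$N_f\le Cn^2\log(LD/\varepsilon)\log(1/\gamma_0)$$
*evaluations and returns a point $x\in\mathcal L(x^0)$. With probability at least $1-\gamma_0$,*
$$\|g(x)\|\le\varepsilon,\qquad f(x)-\underline f\le Cn^{9/2}\log(LD/\varepsilon)\,\frac{\varepsilon^2}L .$$

*Proof.* We work in the scaled units. Let $J$ be the first index with $\tau_J<1$. By (4), $f(c^J)\le f(c^0)\le f(x^0)$. This gives $c^J\in\mathcal L(x^0)$ and, by Proposition 1, the bound on the gap.

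*Gradient norm.* Let $\operatorname{prox}_\tau(x)$ minimize $f+\|\cdot-x\|^2/(2\tau)$, and put
$$G_\tau(x):=\frac{x-\operatorname{prox}_\tau(x)}\tau=g(\operatorname{prox}_\tau(x)).$$
The map $G_\tau$ is $1/\tau$-Lipschitz and satisfies $\|G_\tau(x)\|\le\|g(x)\|$ [20, Chapter 23]. In particular, $\|G_\tau(x)\|\le\|x-\underline x\|/\tau$. The definition of $\operatorname{prox}_\tau$ also gives $\tau\|G_\tau(x)\|^2\le2(f(x)-\underline f)$. Since $\|c^0-\underline x\|\le3D$, the choice of $\tau_0$ yields $\|G_{\tau_0}(c^0)\|\le1$ on the event of Proposition 1.

Define $b_0:=1$ and $b_{j+1}:=b_j+14\sqrt\Gamma\,\tau_j^{-1/200}$. The $\tau_j$ at least halve in each step, and $\tau_{J-1}\ge1$. Hence
$$b_J\le1+\frac{14\sqrt\Gamma}{1-2^{-1/200}}\le1+4060\sqrt\Gamma\le\Gamma,\qquad \sum_{j<J}\pi_j\le\frac{\gamma_0}2 .$$

Suppose that $\|G_{\tau_j}(c^j)\|\le b_j$, and let $p^j:=\operatorname{prox}_{\tau_j}(c^j)$. Then $\|g(p^j)\|\le b_j$, and Proposition 2 applies. Except with conditional probability $\pi_j$,
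$$\|G_{\tau_{j+1}}(c^{j+1})\|\le\|g(p^j)\|+\frac{\|c^{j+1}-p^j\|}{\tau_{j+1}}\le b_{j+1}.$$
In the last step $\tau_J<1$, so the middle expression also bounds $\|g(c^J)\|$. Thus $\|g(c^J)\|\le\Gamma$ with probability at least $1-\gamma_0$.

*Evaluations.* Algorithm 1 costs $\mathcal O(nT_0)$, which is within the bound. Since $\log(2\tau_{j+1})\le\frac{199}{200}\log(2\tau_j)$, the refinement phase makes at most $Cn\log(2\tau_0)$ cuts in total. Each cut costs at most
$$Cn+C\sqrt n\,\tau_0^{2/25}\log(n\tau_0/\gamma_0)$$
evaluations. The first term contributes at most $Cn^2\log D$, because $\tau_0\le3D$. For the second term, $\tau_0\le2\Delta$ gives
$$\tau_0^{2/25}\log^2(2\tau_0)\le C\tau_0^{1/10}\le Cn^{9/20}\log D .$$
It therefore contributes at most $Cn^{39/20}\log n\,\log D\,\log(1/\gamma_0)$, which is within the bound. Undoing the scaling completes the proof. $\square$

**Remark 1.** Take $\varepsilon=\Gamma n^{1/4}\sqrt{L\omega}$ and let $\omega\to0$. Then $N_f=\mathcal O(n^2\log\varepsilon^{-1})$ and $f(x)-\underline f=\mathcal O(\omega\log\omega^{-1})$. For convex functions, [1, Theorem 6] gives the gap $\mathcal O(\sqrt\omega)$. For strongly convex functions we may take any $D\ge\|g(x^0)\|/\mu_c$, so $\kappa$ enters only through a logarithm. When $\kappa$ is small compared with $n$, the bound of [1] can be smaller than ours.

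### 3.4 Lower Complexity Bound

We first build one *level*: a random function that hides a small quadratic bowl from $\Omega(n^2)$ exact evaluations. Placing a new level inside each bowl then produces the factor $\log\varepsilon^{-1}$.

Let $n$ exceed a sufficiently large absolute constant $n_0$, and set
$$k:=\Big\lfloor\frac n{16}\Big\rfloor,\quad q:=\Big\lfloor\frac{nk}{1600}\Big\rfloor,\quad \delta:=n^{-8},\quad R_0:=10\sqrt n,\quad \varrho:=\frac{\delta^2}{6\sqrt n},\quad \theta:=\frac\varrho{2R_0}.$$

For $i\in[k]$, let $a_i\sim\mathcal N(0,I_n)$, and let $Q_i$ be a polynomial of degree at most $q$ on $\mathbb R^n$ with standard normal coefficients. All these variables are independent. Fix a smooth, compactly supported function $\chi$ equal to $1$ on $B(0,R_0)$, and define
$$\phi_i(x):=\tfrac12\|x\|^2+a_i^Tx+\sigma\chi(x)Q_i(x),\qquad \phi:=\max_i\phi_i,\qquad W(x):=\|x\|^2-n .$$

Let $\mathcal G$ be the event that both of the following hold:

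- the $k$ singular values of the matrix $(a_1,\dots,a_k)$ lie in $[\sqrt n/2,2\sqrt n]$;
- each $\sigma\chi Q_i$, its gradient and its Hessian are bounded in norm by $\delta$ everywhere.

The singular values lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [21]. We can therefore fix $\sigma=\sigma(n)>0$ so small that $\mathbb P(\mathcal G)\ge1/2$.

On $\mathcal G$, the function $\phi$ is $\frac12$-strongly convex. Let $z$ be its minimizer and, with $t:=\|x-z\|$, define
$$V(x):=\phi(z)+\delta^2+\frac{t^2}8+\frac78\begin{cases}t^2,&t\le\delta,\\ 2\delta t-\delta^2,&t>\delta.\end{cases}$$
For $0<\eta\le\delta^2/2$, we use the regularized maximum $M_\eta(t_0,\dots,t_{k+1}):=\mathbb E\max_i(t_i+\eta U_i)$. Here the $U_i$ are independent, with a fixed smooth even density supported in $[-\frac12,\frac12]$. A level is the function
$$H:=M_\eta(W,\phi_1,\dots,\phi_k,V).$$
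We call $x$ *$\eta$-separated* if any two of $W(x),\phi_1(x),\dots,\phi_k(x)$ differ by at least $\eta$.

**Lemma 4 (Shape of a level).** *On $\mathcal G$ the following hold.*

1. *$\|z\|\le19$, and there is a probability vector $\beta\in\mathbb R^k$ with $\|\beta\|\le10/\sqrt k$ and $\|z+\sum_i\beta_ia_i\|\le\delta$.*
2. *$H(x)=W(x)$ for $\|x\|\ge R_0$, and $H(x)-\|x-z\|^2$ is constant on $B(z,\varrho)$. At every $\eta$-separated point outside $B(z,20\delta)$, we have $H=\max\{W,\phi\}$.*
3. *$H$ is $\frac14$-strongly convex. Its gradient is Lipschitz with a constant $L_0$ that depends only on $n$ and $\eta$.*

**Proof:** See Appendix A.1.

The exact value of $H$ at a point that is not separated mixes several pieces and may reveal much more than one piece does. The polynomials $Q_i$ serve to make such points unreachable. In the next two lemmas, algorithms are deterministic and make $q$ queries in $B(0,R_0)$.

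**Lemma 5 (Queries are separated).** *There is $\eta=\eta(n)\in(0,\delta^2/2]$ with the following property. For every algorithm that is told all of $\phi_1(x),\dots,\phi_k(x)$ at each query $x$, the probability that $\mathcal G$ holds and some query is not $\eta$-separated is at most $1/10$.*

**Proof:** See Appendix A.2.

**Lemma 6 (The minimizer stays hidden).** *Consider an algorithm that is told $\phi(x)$ and the least maximizing index at each query $x$. The probability that $\mathcal G$ holds and some query lies in $B(z,20\delta)$ is at most $1/10$.*

**Proof:** See Appendix A.3.

From now on $\eta$ is the number in Lemma 5, and levels are drawn conditionally on $\mathcal G$.

**Proposition 3 (Cost of one level).** *A deterministic algorithm that makes $q$ exact evaluations of $H$ queries a point of $B(z,20\delta)$ with probability at most $1/2$.*

*Proof.* Queries outside $B(0,R_0)$ have the known answer $W(x)$, so we may assume that there are none. Run the algorithm with the answers $\max\{W,\phi\}$. Lemmas 5 and 6 both apply to this run. Given $\mathcal G$, all its queries are $\eta$-separated and avoid $B(z,20\delta)$, except with probability at most $2/5$. In that case the run coincides with the run on $H$, by Lemma 4(2). $\square$

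**Theorem 2 (Lower bound).** *For every $n\ge n_0$ there is a number $\kappa_n$ with the following property. Let $LD/\varepsilon\ge\kappa_n$, and consider the $(L/\kappa_n)$-strongly convex functions that satisfy $\mathbf{(A_L)}$ and $\|x^0-\underline x\|\le D$. Suppose that a randomized algorithm uses at most $N_f$ exact evaluations and, for each such function, returns $x$ with $\|g(x)\|\le\varepsilon$ with probability at least $1/2$. Then*
$$N_f\ge c_0\,\frac{n^2}{\log n}\,\log\frac{LD}\varepsilon .$$

*Proof.* After translating and scaling, we may take $x^0=0$, $L=L_0$ and $D=R_0$. The accuracy becomes $\varepsilon':=L_0R_0\varepsilon/(LD)$. Let $J$ be the largest integer with $\theta^J\ge4\varepsilon'$. We have $\theta=n^{-17}/120$. For a sufficiently large $\kappa_n\ge4L_0$, it follows that $J\ge6$ and $J\ge\log(LD/\varepsilon)/(C\log n)$.

*The function.* Draw independent levels $H_1,\dots,H_J$ with associated points $z_1,\dots,z_J$. Put $y_0:=0$, $y_j:=y_{j-1}+\theta^{j-1}z_j$, and
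$$f(x):=W(x)+\sum_{j=1}^J\theta^{2(j-1)}(H_j-W)\Big(\frac{x-y_{j-1}}{\theta^{j-1}}\Big).$$

By induction and Lemma 4(2), the sum of $W$ and the first $j$ terms equals $\|x-y_j\|^2$ plus a constant on $B(y_j,\theta^{j-1}\varrho)$. The next term vanishes outside the concentric ball of half that radius. It replaces the quadratic by a rescaled copy of $H_{j+1}$ plus a constant.

Strong convexity and the Lipschitz bound on the gradient are local properties, and this rescaling preserves both. Hence $f$ is $\frac14$-strongly convex, has an $L_0$-Lipschitz gradient, and is minimized at $y_J\in B(0,R_0)$.

The balls $\mathcal B_j:=B(y_j,20\delta\theta^{j-1})$ are nested. Outside $\mathcal B_j$, the values of $f$ depend only on $H_1,\dots,H_j$. If $\|g(x)\|\le\varepsilon'$, then $\|x-y_J\|\le4\varepsilon'\le\theta^J$, so $x\in\mathcal B_J$.

*The count.* Fix the random seed of the algorithm, count its output as a query, and continue with arbitrary queries. Let $t_j\le\infty$ be the number of the first query in $\mathcal B_j$, and put $t_0:=1$.

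The time $t_j$, and all query points up to and including that time, are determined by $H_1,\dots,H_j$. Condition on these levels. From query $t_j$ until the first query in $\mathcal B_{j+1}$, each answer can be computed from one value of $H_{j+1}$. Proposition 3 therefore gives
$$\mathbb P(t_{j+1}\ge t_j+q\mid H_1,\dots,H_j)\ge\tfrac12 .$$
By the Azuma–Hoeffding inequality, $t_J>1+qJ/4$ except with probability $e^{-J/8}<1/2$.

Success requires $t_J\le N_f+1$. Averaging over the seed shows that $N_f\ge qJ/4$, and $q\ge n^2/C$ completes the proof. $\square$

Exact values satisfy $\mathbf{(A_N)}$ for every $\omega$, and the hard functions satisfy $\mathbf{(A_S)}$. Theorem 2 thus applies to the setting of Theorem 1. For fixed confidence, the two bounds differ by a factor $\mathcal O(\log n)$.

**Remark 2.** The threshold $\kappa_n$ is very large, because the number $\eta$ in Lemma 5 is very small. Only smoothness requires this. With $H:=\max\{W,\phi,V\}$, Lemma 5 is not needed. The resulting $f$ is $2R_0$-Lipschitz on $B(0,R_0)$ and satisfies $f(x)-\underline f\ge\|x-y_J\|^2/8$. The same count then shows that minimizing a $1$-Lipschitz convex function on the unit ball to a gap $\varepsilon\le n^{-C}$ needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ exact evaluations.

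Table 1 collects the bounds.

**Table 1.** Evaluation complexity for convex functions, at fixed confidence and without constant factors.

| Method | Guaranteed gradient norm $\varepsilon$ | Evaluations |
|---|---|---|
| `DAES` [1] | $\sqrt{nL\omega}$ | $\varepsilon^{-1}$, or $n\,\mathrm{poly}(\kappa)\log\varepsilon^{-1}$ if strongly convex |
| Cuts from ordinary differences | $\sqrt{LD}\,(nL\omega)^{1/4}$ | $n^2\log(LD/\varepsilon)$ |
| Simulated annealing [8] | $\sqrt{nL\omega}$ | $n^{4.5}$, times logarithms |
| `CAS` (Theorem 1) | $n^{1/4}\sqrt{L\omega}$ | $n^2\log(LD/\varepsilon)$ |
| Any method (Theorem 2) | $\varepsilon\le LD/\kappa_n$ | at least $n^2\log(LD/\varepsilon)/\log n$ |

## 4 Conclusion

For smooth convex objectives, bounded noise does not increase the $\mathcal O(n^2\log(LD/\varepsilon))$ cost of cutting-plane methods, down to gradient norms of order $n^{1/4}\sqrt{L\omega}$. At high accuracy, no randomized method can save more than a factor $\mathcal O(\log n)$, even with exact values.

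These are results on evaluation counts. `CAS` needs more arithmetic than `DAES`, its constants are large, and we have not tested it numerically. Three questions remain open: whether the factor $\log n$ can be removed, whether Theorem 2 holds with $\kappa_n$ polynomial in $n$, and whether the objective gap $\mathcal O(n\omega)$ of [8] can be reached with about $n^2$ evaluations.

## Appendix A: Proofs in the Lower-Bound Analysis

Let $\xi_i$ be the standard Gaussian vector consisting of $a_i$ and the coefficients of $Q_i$. For fixed $x$, the value $\phi_i(x)$ is an affine function of $\xi_i$.

We use the following standard fact, which follows by induction on the number of observations. Suppose that independent Gaussian vectors are observed through adaptively chosen linear functionals, each involving one vector. Given the observations, the vectors remain independent, and each has the Gaussian law it would have if its functionals had been fixed in advance.

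### A.1 Proof of Lemma 4

*(1)* The mean $\bar a$ of the $a_i$ satisfies $\|\bar a\|\le2\sqrt{n/k}\le9$. Therefore
$$\tfrac12\|z\|^2-9\|z\|-\delta\le\phi(z)\le\phi(0)\le\delta .$$
This gives $\|z\|\le19$ and $\phi(z)\ge-42$.

Optimality of $z$ gives a probability vector $\beta$ with $\sum_i\beta_i\nabla\phi_i(z)=0$, and hence $\|z+\sum_i\beta_ia_i\|\le\delta$. The lower bound on the singular values yields $\|\beta\|\le40/\sqrt n\le10/\sqrt k$.

*(2)* If one argument of $M_\eta$ exceeds all others by at least $\eta$, then $M_\eta$ equals that argument. We compare the pieces in three regions.

- For $t=\|x-z\|\ge20\delta$, strong convexity gives $\phi(x)\ge\phi(z)+t^2/4$. Hence $\phi(x)-V(x)\ge t^2/8-2\delta t-\delta^2\ge\delta^2$. This proves the claim on separated points.
- For $\|x\|\ge R_0$, we have $W(x)-\phi(x)\ge\frac12\|x\|^2-2\sqrt n\|x\|-n-\delta\ge1$. So $H=W$ there.
- On $B(z,1)$, the function $\phi$ is $3\sqrt n$-Lipschitz and $W\le400-n\le\phi(z)-1$. On $B(z,\varrho)$ we thus have $\max\{W,\phi\}\le\phi(z)+\delta^2/2\le V-\eta$. So $H=V=\phi(z)+\delta^2+\|x-z\|^2$ there.

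*(3)* The function $M_\eta$ is convex and nondecreasing, and adding a number to all its arguments adds that number to its value. Every piece minus $\|x\|^2/8$ is convex, so $H-\|x\|^2/8$ is convex.

The first two derivatives of $M_\eta$ are bounded in terms of $k$ and $\eta$. On $B(0,2R_0)$, the gradients of the pieces are bounded and Lipschitz, with constants depending only on $n$. Outside $B(0,R_0)$ we have $H=W$. This gives $L_0$. $\square$

### A.2 Proof of Lemma 5

We choose numbers $\eta_0:=\delta^2/2\ge\eta_1\ge\dots\ge\eta_q>0$ that depend only on $n$. We show by induction that the probability that $\mathcal G$ holds and one of the queries $x_1,\dots,x_t$ is not $\eta_t$-separated is at most $t/(10q)$.

On $\mathcal G$, any difference of two of $W,\phi_1,\dots,\phi_k$ is $13\sqrt n$-Lipschitz on $B(0,R_0)$. Put $r_t:=\eta_{t-1}/(26\sqrt n)$.

**Case 1.** The query $x_t$ lies within distance $r_t$ of an earlier query. If $\mathcal G$ holds and that query is $\eta_{t-1}$-separated, then $x_t$ is $\eta_{t-1}/2$-separated.

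**Case 2.** All earlier queries are farther than $r_t$ from $x_t$. The polynomial
$$\Pi(x):=\prod_{j<t}\frac{(x-x_j)^T(x_t-x_j)}{\|x_t-x_j\|^2}$$
has degree less than $q$, vanishes at the earlier queries, and equals $1$ at $x_t$. The norm of its coefficient vector is at most a number $\Lambda_t$ depending only on $n$ and $r_t$.

Moving $Q_i$ in the direction of $\Pi$ changes no earlier observation. Hence the component of $\xi_i$ in this direction is conditionally standard normal and independent of the remaining components. Given the past, the values $\phi_i(x_t)$ are thus independent Gaussians with standard deviations at least $\sigma/\Lambda_t$. The probability that $x_t$ is not $\eta_t$-separated is at most $(k+1)^2\eta_t\Lambda_t/\sigma$.

Choose $\eta_t\le\eta_{t-1}/2$ so that this bound is at most $1/(10q)$. This completes the induction, and we take $\eta:=\eta_q$. $\square$

### A.3 Proof of Lemma 6

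*Fixing the indices.* For $\iota\in[k]^q$, consider the *$\iota$-run*, in which query $t$ is answered by $\iota_t$ and $v_t:=\phi_{\iota_t}(x_t)$, whether or not this piece is maximal. Given the answers of the $\iota$-run, the $\xi_i$ are independent. Each has a Gaussian law $\mu_i$, obtained by conditioning on $q_i:=|\{t:\iota_t=i\}|$ linear equations.

Let $E_i$ be the set of those $\xi_i$ for which $\phi_i(x_t)<v_t$ whenever $i<\iota_t$, and $\phi_i(x_t)\le v_t$ whenever $i>\iota_t$. Put $p_i:=\mu_i(E_i)$.

The true run has index sequence $\iota$ exactly when $\xi_i\in E_i$ for all $i$, and then the two runs agree. Writing $\mathbb E_\iota$ for expectation over the answers of the $\iota$-run, we obtain
$$\sum_\iota\mathbb E_\iota\prod_ip_i=1 .$$
Outcomes with $\prod_ip_i<k^{-q}/20$ contribute at most $1/20$ to this sum. It therefore suffices to fix any other outcome and to bound the probability of the event in the lemma by $1/20$ under the product law $\bigotimes_i\mu_i(\cdot\mid E_i)$.

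*Good indices.* Call $i$ *good* if $q_i\le n/2$ and $p_i\ge k^{-n}$. At most $2q/n$ indices violate the first condition. At most $(q+\log_k20)/n\le2q/n$ violate the second. So at most $4q/n\le k/400$ indices are not good.

Let $i$ be good. Under $\mu_i$, the covariance of $a_i$ differs from $I_n$ by a matrix of rank at most $n/2$. Hence $a_i$ has at least $n/2$ independent orthonormal coordinates of variance $1$. For every $a\in\mathbb R^n$, it follows that
$$\mu_i\big(\|a_i-a\|\le44k\delta\ \big|\ E_i\big)\le k^n(44k\delta)^{n/2}\le n^n(3n\delta)^{n/2}. \tag{7}$$

*A union bound.* Suppose that $\mathcal G$ holds and $\|x_t-z\|\le20\delta$. Take $\beta$ from Lemma 4(1). By the Cauchy–Schwarz inequality, the indices that are not good carry weight at most $1/2$. So some good index $i$ has $\beta_i\ge1/(2k)$.

Round each entry of $\beta$ up to a multiple of $\delta/n$, and call the result $\beta'$. The upper bound on the singular values gives
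$$\Big\|x_t+\sum_j\beta_j'a_j\Big\|\le21\delta+2\sqrt n\cdot\frac{\sqrt k\,\delta}n\le22\delta. \tag{8}$$

There are $q$ choices of $t$ and at most $(3n/\delta)^k\le(3n/\delta)^{n/4}$ choices of $\beta'$. Fix one choice of each, together with a good index $i$ such that $\beta_i'\ge1/(2k)$, and condition on all $\xi_j$ with $j\ne i$. Then (8) confines $a_i$ to a ball of radius $44k\delta$. By (7), the total probability is at most
$$q\,(3n/\delta)^{n/4}\,n^n(3n\delta)^{n/2}=q\,(27n^7\delta)^{n/4}=q\,(27/n)^{n/4}.$$
This is less than $1/20$ for $n\ge n_0$. $\square$
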